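# Wild Bootstrap Refinement for Debiased Cox Regression: Accuracy of Every Order If and Only If $p=o(n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-based bootstrap intervals for the debiased Cox Lasso are valid to first order. We ask how much further their coverage can be corrected without loss of efficiency, uniformly over sparse Cox models with $p$ covariates and $n$ subjects. If $p=o(n)$, we construct efficient randomized intervals whose coverage error is smaller than every power of $n$. They need no beta-min condition, no sparse inverse information matrix, no Cramér condition, and no refitting. The construction rests on an exact identity that singles out the wild bootstrap with centered exponential multipliers. If $p/n$ stays away from zero, however small the ratio, every efficient one-sided bound has coverage error of larger order than $n^{-1/2}$, and every efficient two-sided interval has error of larger order than $n^{-1}$. Thus either every order of accuracy is attainable, or not even the classical accuracy of the Wald interval is.

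## 1 Introduction

Hazard ratios are usually estimated from the Cox model [1, 2], and with many covariates the partial likelihood is often given a Lasso penalty [3, 4]. Debiasing [5, 6] restores a normal limit for a single coefficient. Several versions exist for censored data [7–9]. Their theory is of first order.

In regular models of fixed dimension, Wald inference has coverage error of order $n^{-1/2}$ for one-sided bounds and $n^{-1}$ for two-sided intervals. The bootstrap and its iterates improve these orders [10, 11]. For the Cox model, the higher-order results we know concern a fixed number of covariates and no penalty [12, 13]. For penalized linear regression, second-order correctness has been proved under conditions that make variable selection consistent [14, 15]. Such conditions exclude coefficients of order $n^{-1/2}$. Bootstrap theory for the debiased Lasso gives consistency [16], and bias reduction when many signals are strong [17].

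Schemet and Friedrich-Welz [18] keep the Cox Lasso fit and the debiasing matrix fixed and attach random weights to the score contributions; see [19] for a model-based alternative. They prove consistency and report improved coverage in simulations. The simulations do not show whether a higher-order refinement is possible, since the tabulated wild bootstrap intervals are about 1.19 times as wide as the Wald intervals at every sample size.

This paper asks how accurate an interval can be made while remaining first-order equivalent to the debiased Wald interval. The answer changes abruptly at $p\asymp n$. Below this dimension, the fixed score contributions can be calibrated to every order, uniformly over weak and strong signals and over unknown covariate, censoring and baseline distributions. From this dimension on, no efficient procedure reaches even the classical orders. The obstruction needs only two nonzero coefficients. It therefore occurs where the lower bounds on interval length in [20, 21] impose no restriction.

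Section 2 defines the estimator and Section 3 its calibration. Section 4 states the results, and Section 5 discusses their limits. The Supplementary Material contains the assumptions and proofs.

## 2 Methods

### 2.1 Data structure and Cox model

We observe i.i.d. triples $(\tilde T_i,\Delta_i,X_i)$, $i=1,\dots,n$, consisting of a follow-up time, an event indicator and a covariate vector in $\mathbb R^p$. The hazard is $\lambda_0(t)\exp(X_i^\top\beta^0)$. Write $Y_i(t)=1(\tilde T_i\ge t)$, and let $M_i$ be the counting-process martingale of subject $i$. The target is $\beta_j^0$ for a prespecified $j$.

Within a subsample, or *fold*, $F$, let $\bar X(t,\beta)$ be the mean of the covariates under weights proportional to $Y_l(t)\exp(X_l^\top\beta)$. The score contributions are $\psi_i(\beta)=\Delta_i\{X_i-\bar X(\tilde T_i,\beta)\}$. Put

$$
U(\beta)=\frac1{|F|}\sum_{i\in F}\psi_i(\beta),\qquad H(\beta)=-\nabla U(\beta),\qquad \hat\Sigma(\beta)=\frac1{|F|}\sum_{i\in F}\psi_i(\beta)^{\otimes2}.
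$$

Let $\bar x(t)$ be the population version of $\bar X(t,\beta^0)$. Define

$$
\Sigma_0=E[\Delta\{X-\bar x(\tilde T)\}^{\otimes2}],\qquad \theta=\Sigma_0^{-1}e_j,\qquad \sigma^2=\theta_j .
$$

First-order theory approximates the debiased estimator by

$$
\beta_j^{\rm lin}=\beta_j^0+\frac1n\sum_{i=1}^n\varphi_i,\qquad \varphi_i=\theta^\top\!\int\{X_i-\bar x(t)\}\,dM_i(t).
$$

### 2.2 Penalized Cox regression

Fix $\varepsilon\in(0,1/4)$ and an integer $Q$. Divide the sample into

- a pilot fold of $\lfloor\varepsilon n\rfloor$ subjects,
- $Q$ pair folds, each of $m=\lfloor\varepsilon n/(2Q)\rfloor$ disjoint pairs, and
- a main fold of the remaining $n_1\ge(1-2\varepsilon)n$ subjects.

On the pilot fold, let $b$ maximize the normalized log partial likelihood minus $\lambda_n\|\beta\|_1$, where $\lambda_n=n^{-1/2}\log n$. From the same fold compute

$$
\hat\theta=\hat\Sigma(b)^{-1}e_j,\qquad \mathrm{se}=(\hat\theta_j/n_1)^{1/2}.
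$$

Write $\delta=\beta^0-b$. Matrices to be inverted are singular only with negligible probability, and are then replaced by the identity.

### 2.3 Debiased Cox estimator

The pair folds provide a second estimate of $\delta$, whose conditional law is known exactly as a function of $\delta$. The construction combines paired survival comparisons [22] with the acceptance rule of local case-control sampling [23].

Consider a pair with covariates $X_1,X_2$. If its first exit is a failure, call the failing member the case. Retain the pair with probability

$$
\exp(X_{\rm other}^\top b)\big/\{\exp(X_1^\top b)+\exp(X_2^\top b)\}.
$$

For a retained pair, set $D=X_1-X_2$, with $\varsigma=1$ if member 1 is the case and $\varsigma=-1$ otherwise. For any other pair, set $D=0$ and let $\varsigma$ be a fair sign. Lemma S1 shows that, given the pilot fold,

$$
E(\varsigma\mid D)=\tanh(\delta^\top D/2). \tag{1}
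$$

Each pair fold yields the least-squares estimate

$$
d=\frac2mG^{-1}\sum_{i=1}^m\varsigma_iD_i,\qquad G=\frac1m\sum_{i=1}^mD_iD_i^\top .
$$

Call one pair fold "fold 0", with estimate $d_0$. With $U$ and $H$ computed on the main fold, define

$$
\tilde\beta_j=b_j+\hat\theta^\top U(b)+v^\top d_0,\qquad v=e_j-H(b)\hat\theta .
$$

The first two terms form the usual debiased estimator. The third removes its remaining linear dependence on $\delta$.

## 3 Bootstrap inference

### 3.1 Wild bootstrap

Write $\tilde\beta_j=b_j+\mathrm{se}\sum_i\zeta_i$. The sum runs first over the main-fold failures, at times $t_1<t_2<\cdots$, and then over the pairs of fold 0. The two kinds of increments are

$$
\zeta_i=\frac{\hat\theta^\top\psi_{(i)}(b)}{n_1\,\mathrm{se}}
\qquad\text{and}\qquad
\zeta_i=\frac{2v^\top G^{-1}D_i}{m\,\mathrm{se}}\,\varsigma_i .
$$

Before each failure we condition on the covariates, the preceding history and the failure time. The failing subject is then drawn from the risk set with weights proportional to $\exp(X_l^\top\beta^0)$. Before each pair we condition on the main fold, all $D_i$ of fold 0, and the preceding signs. The conditional mean of $\zeta_i$ is $\mu_i(\delta)$, where, respectively,

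$$
\mu_i(x)=\frac{\hat\theta^\top\{\bar X(t_i,b+x)-\bar X(t_i,b)\}}{n_1\,\mathrm{se}}
\qquad\text{and}\qquad
\mu_i(x)=\frac{2v^\top G^{-1}D_i}{m\,\mathrm{se}}\tanh(x^\top D_i/2).
$$

The functions $\mu_i$ are observable.

Let $W=(\tilde\beta_j-\beta_j^0)/\mathrm{se}$. Its wild bootstrap version is $W^*=\sum_i\xi_i\zeta_i$. We take $\xi_i+1$ to be independent standard exponential variables, one of the choices listed in [18]. Then

$$
\chi(t):=E^*e^{-\mathrm itW^*}=\prod_i\frac{e^{\mathrm it\zeta_i}}{1+\mathrm it\zeta_i}.
$$

Define $\Psi(t)=e^{\mathrm it\delta_j/\mathrm{se}}\big/\prod_i\{1+\mathrm it\mu_i(\delta)\}$. We obtain the exact identity

$$
\frac{e^{\mathrm itW}\,\Psi(t)}{\chi(t)}=\prod_i\frac{1+\mathrm it\zeta_i}{1+\mathrm it\mu_i(\delta)}. \tag{2}
$$

Every factor on the right has conditional mean one, whatever the censoring law and the baseline hazard. This product is McLeish's device [24] from the martingale central limit theorem. Its real counterpart is Mykland's dual likelihood [25].

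**Remark 1 (Choice of multipliers).** No other centered multiplier has this property. Let $u(x)=e^{\mathrm ix}/Ee^{-\mathrm ix\xi}$, and suppose that $Eu(\zeta)=1$ for all centered two-point variables $\zeta$ supported near zero. Then $\{u(x)-1\}/x$ is constant near zero, so $u(x)=1+\mathrm ix$ there. Analyticity identifies the law of $\xi$.

### 3.2 Calibration by deconvolution

We add a small random variable to $W$ so that the sum has a prescribed law. Let $V$ have characteristic function and density

$$
\hat g(t)=(1-|t|)_+\cos(\pi t/2),\qquad
g(y)=\frac{1-\sin y}{2\pi(y-\pi/2)^2}+\frac{1+\sin y}{2\pi(y+\pi/2)^2}.
$$

This is an average of two shifted Fejér densities, and $g(y)\asymp(1+y^2)^{-1}$. Let $g_\varepsilon$ be the density of $\varepsilon V$.

Lemma S5 constructs a polynomial estimate $\hat\Psi$ of $\Psi$ from the remaining pair folds. It involves a tuning constant $\eta>0$. Set

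$$
f(y)=\frac1{2\pi}\int e^{-\mathrm ity}\,\hat g(\varepsilon t)\,e^{-t^2/2}\,\frac{\hat\Psi(t)}{\chi(t)}\,dt. \tag{3}
$$

If $0\le f\le2g_\varepsilon$, draw $R$ from $f$. Otherwise draw it from $g_\varepsilon$. The final estimator is

$$
\check\beta_j=\tilde\beta_j+\mathrm{se}\,R .
$$

This step extends the device of completing a martingale to a fixed variance [26]. Signed kernels have also been used to convert one noise law into another [27].

### 3.3 Confidence interval construction

Let $Z$ be standard normal and independent of $V$, and let $z_{u,\varepsilon}$ be the $u$-quantile of $Z+\varepsilon V$. The upper bound and the two-sided interval are

$$
(-\infty,\ \check\beta_j+z_{1-\alpha,\varepsilon}\,\mathrm{se}]
\qquad\text{and}\qquad
\check\beta_j\pm z_{1-\alpha/2,\varepsilon}\,\mathrm{se}. \tag{4}
$$

## 4 Asymptotic justification

Let $\mathcal P$ be the class defined by (B1)–(B5) in Section S1.1. These conditions ask for bounded sub-Gaussian covariates, a bounded linear predictor, and nondegenerate risk sets and information, all with a constant $K$. They allow $s$ nonzero coefficients, where $2\le s\le n^\gamma$ and $\gamma<1/2$.

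Fix $\alpha\in(0,1)$. Following the minimax view of coverage in [28], define

$$
\mathrm{err}(\mathrm{CI})=\sup_{P\in\mathcal P}\big|P(\beta_j^0\in\mathrm{CI})-(1-\alpha)\big|
$$

for any possibly randomized interval. An upper bound is *efficient* if its endpoint is $\beta_j^{\rm lin}+z_{1-\alpha}\sigma/\sqrt n+o_P(n^{-1/2})$. A two-sided interval is efficient if its endpoints are $\beta_j^{\rm lin}\pm z_{1-\alpha/2}\sigma/\sqrt n+o_P(n^{-1/2})$. Unless a single law is named, the remainders are uniform over $\mathcal P$.

**Theorem 1 (Accuracy of every order).** *For every integer $k\ge1$ and every $\varepsilon\in(0,1/4)$, there are positive constants $Q,\eta,c,n_0$, depending only on $K,\gamma,k,\varepsilon$, such that for $n\ge n_0$ and $p\le cn$,*

$$
\sup_{P\in\mathcal P}d_{\rm TV}\left(\mathcal L_P\Big(\frac{\check\beta_j-\beta_j^0}{\mathrm{se}}\Big),\ \mathcal L(Z+\varepsilon V)\right)\le n^{-k}.
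$$

Hence both intervals in (4) have coverage error at most $n^{-k}$, at all levels simultaneously.

*Heuristic argument.* Given the data, the characteristic function of $R$ is that of $Z+\varepsilon V$ multiplied by $\hat\Psi/\chi$. If $\hat\Psi$ is unbiased for $\Psi$, then (2) shows that $W+R$ has the law of $Z+\varepsilon V$. For (3) to be a density, $\hat\Psi$ must also stay close to one. The main work in Section S1 is to obtain both properties without losing a logarithm in the dimension.

**Theorem 2 (Asymptotic linearity).** *The constants in Theorem 1 can be chosen so that, in addition,*

$$
\sup_{P\in\mathcal P}P\Big(\sqrt n\,|\check\beta_j-\beta_j^{\rm lin}|+|\sqrt n\,\mathrm{se}-\sigma|>C_0\varepsilon^{1/3}\Big)\le C_0\varepsilon^{1/3},
$$

*where $C_0$ depends only on $K$.*

The first-order cost of splitting and randomizing therefore vanishes with $\varepsilon$.

For the converse, let $P_0$ have independent Rademacher covariates, $\beta^0=0$, unit baseline hazard, and censoring at time one.

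**Theorem 3 (Impossibility of refinement).** *Suppose that $\liminf p/n>0$. Every upper bound that is efficient at $P_0$ satisfies $\sqrt n\,\mathrm{err}\to\infty$. Every two-sided interval that is efficient at $P_0$ satisfies $n\,\mathrm{err}\to\infty$.*

*Both statements remain true when the supremum is restricted to laws with unit baseline hazard, censoring at time one, at most two nonzero coefficients, and at most three nonzero entries in each row of $\Sigma_0^{-1}$.*

The theorem covers every resampling scheme with the first-order behavior described in [18], including studentized and iterated versions.

**Corollary 1 (Dimension threshold).** *For a sequence $p=p_n$, the following are equivalent.*

1. *$p=o(n)$.*
2. *Some efficient upper bound has coverage error $O(n^{-1/2})$.*
3. *Some efficient two-sided interval has coverage error $O(n^{-1})$.*
4. *There are efficient upper bounds and two-sided intervals whose coverage error is $O(n^{-k})$ for every $k$.*

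## 5 Discussion

When $p=o(n)$, neither weak signals nor unknown censoring limit the polynomial order of accuracy of efficient inference after the Cox Lasso. When $p$ is of order $n$, one or two undetectable confounders are enough to rule out any refinement. Theorems 1 and 3 overlap for small fixed $p/n$. There, high accuracy is attainable, but only at a nonvanishing first-order cost.

The positive result is an existence theorem. The number of folds grows quickly with $k$, the constants are not optimized, and no finite-sample advantage is claimed. The intervals use external randomization. Their coverage is unconditional and does not refer to a selection event.

Two questions remain open: whether a nonrandomized interval can attain every order, and how quickly the best error decays as a function of $n/p$.

---

# Supplementary Material

## S1 Asymptotic justification for the calibrated wild bootstrap

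### S1.1 Assumptions and notation

Fix $K\ge3$ and $\gamma\in(0,1/2)$. The class $\mathcal P$ consists of the Cox models satisfying the following conditions.

- **(B1)** Censoring and failure are independent given $X$. Follow-up ends at a time $\tau$, and $\Lambda_0(\tau)=\int_0^\tau\lambda_0\le K$.
- **(B2)** $\|X\|_\infty\le K$ and $|X^\top\beta^0|\le K$. Moreover, $E\exp\{(u^\top X)^2/K^2\}\le2$ for all unit vectors $u$.
- **(B3)** $P(\tilde T\ge\tau)\ge1/K$.
- **(B4)** $\Sigma_0\succeq I/K$.
- **(B5)** $\|\beta^0\|_0\le s$, where $2\le s\le n^\gamma$.

The norm $\|\cdot\|$ is the Euclidean or operator norm. Put

$$
\omega=(1-2\gamma)/8,\qquad r=n^{-1/4-\omega},\qquad a=2k+2,\qquad q=\lceil(a+1)/\omega\rceil .
$$

The number $Q$ will depend only on $k$ and $\gamma$. Constants $C$ may depend on $K,\gamma,k,\varepsilon$, but not on $\eta$. We choose $\eta$ small, then $c$ small, and then $n_0$ large. Constants in $O(\cdot)$ may depend on $\eta$.

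An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $n$, uniformly in $P$ and in any nonrandom vectors involved. Polynomially many such events may be intersected.

Let $x$ be nonrandom and let $\nu\ge1$ be fixed. For a nonrandom set $I$ of at least $n^{1/5}$ subjects, Rosenthal's inequality and (B2) give

$$
|I|^{-1}\sum_{i\in I}|x^\top X_i|^\nu\le C\|x\|^\nu\quad\text{w.o.p.} \tag{S1}
$$

The same holds for the $D_i$. Only finitely many exponents $\nu$ will be used.

### S1.2 Pilot estimator and design matrices

**Lemma S1.** *For every small $\eta>0$ there is $c>0$ such that, for $p\le cn$, the following hold w.o.p.*

*(a) In the pilot and main folds, at least a fraction $1/(2K)$ of the subjects is at risk at $\tau$, and the empirical second-moment matrix of $X$ has norm at most $C$. Moreover,*

$$
\sup_t\|\bar X(t,\beta^0)-\bar x(t)\|+\sup_{\|\beta-\beta^0\|_1\le n^{-\omega}}\big\{\|H(\beta)-\Sigma_0\|+\|\hat\Sigma(\beta)-\Sigma_0\|\big\}\le\eta .
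$$

*(b) $\|\delta\|\le r$ and $\|\delta\|_1\le n^{-\omega}$.*

*(c) Given a pilot fold satisfying (b), every pair fold has $C^{-1}I\preceq G\preceq CI$ and $\|d\|\le\eta$. Equation (1) holds exactly.*

*Proof.* (a) Fix a unit vector $u$ and a tolerance $\eta'$. For $\nu=0,1,2$, let $S_\nu(t,\beta)$ be the fold average of $Y_i(t)e^{X_i^\top\beta}(u^\top X_i)^\nu$, and let $s_\nu(t)=ES_\nu(t,\beta^0)$. Note that $s_0\ge e^{-K}/K$.

Each $S_\nu$ is a difference of two monotone processes with sub-exponential summands. Apply Bernstein's inequality on a finite grid of times, including one-sided limits. This gives $\sup_t|S_\nu(t,\beta^0)-s_\nu(t)|\le\eta'$ outside an event of probability $O(e^{-c'n})$, where $c'>0$ depends on $\eta'$. Moving $\beta$ within the stated ball multiplies every summand by $1+O(n^{-\omega})$.

Consequently, $u^\top\bar X(t,\beta^0)$ is within $C\eta'$ of $u^\top\bar x(t)$. Likewise, $u^\top H(\beta)u$ and $u^\top\hat\Sigma(\beta)u$ are uniformly within $C\eta'$ of the averages of

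$$
\Delta_i\{s_2/s_0-(s_1/s_0)^2\}(\tilde T_i)\qquad\text{and}\qquad\Delta_i\{u^\top X_i-(s_1/s_0)(\tilde T_i)\}^2 .
$$

Both variables are sub-exponential with mean $u^\top\Sigma_0u$. Apply Bernstein's inequality again, and take a union bound over a $1/4$-net of at most $9^p$ vectors. Together with a binomial bound for the number at risk, this proves (a) for small $\eta'$ and $c$.

(b) Each coordinate of the unnormalized score at $\beta^0$ is a martingale with at most $n$ increments bounded by $2K$. Azuma's inequality gives $\|U(\beta^0)\|_\infty\le\lambda_n/2$ w.o.p.

Let $\beta^0+x$ lie on the segment from $\beta^0$ to $b$, with $\|x\|_1\le n^{-\omega}$. By concavity, its penalized criterion is at least that of $\beta^0$. Since $H\succeq I/(2K)$ on this ball,

$$
\frac{\|x\|^2}{4K}+\frac{\lambda_n}2\|x\|_1\le2\lambda_n\sqrt s\,\|x\|.
$$

Thus $\|x\|\le8K\lambda_n\sqrt s=o(r)$ and $\|x\|_1\le32K\lambda_ns=o(n^{-\omega})$. The segment therefore never reaches the boundary of the ball, which proves (b).

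(c) Put $J=\int_0^\tau P\{Y_1(t)Y_2(t)=1\mid X_1,X_2\}\,d\Lambda_0(t)$. Then

$$
P(\text{retained},\ \varsigma=1\mid X_1,X_2)=J\,\frac{\exp(X_1^\top\beta^0+X_2^\top b)}{\exp(X_1^\top b)+\exp(X_2^\top b)} .
$$

Exchanging the members shows that the odds of $\varsigma=1$ are $e^{\delta^\top D}$. This proves (1). Since the linear predictors are bounded,

$$
E(u^\top D)^2\ge C^{-1}\int(s_0s_2-s_1^2)\,d\Lambda_0\ge C^{-1}u^\top\Sigma_0u .
$$

Also, $D$ is sub-Gaussian, and $\|E\varsigma D\|\le Cr$ by (1). The same net argument, applied to $G$ and to $m^{-1}\sum\varsigma_iD_i$, completes the proof. ∎

From now on we condition on a pilot fold satisfying (a) and (b). Then $\delta$, $\hat\theta$ and $\mathrm{se}\asymp n^{-1/2}$ are nonrandom, and the other folds are independent. We have $\|\hat\theta-\theta\|\le C\eta$, and $\|v\|\le C\eta$ w.o.p.

**Lemma S2 (Least-squares weights).** *In a pair fold, for nonrandom $x$ and fixed $\nu\ge1$,*

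$$
m^{-1}\sum_i|x^\top G^{-1}D_i|^\nu\le C\|x\|^\nu\quad\text{w.o.p.}
$$

*Proof.* Divide the pairs into blocks $B$ of size between $m^{1/4}$ and $2m^{1/4}$. Let $G_B=m^{-1}\sum_{i\notin B}D_iD_i^\top$. It obeys the bounds of Lemma S1(c) w.o.p. For $i,l\in B$, put

$$
y_i=x^\top G^{-1}D_i,\qquad y_i'=x^\top G_B^{-1}D_i,\qquad A_{il}=D_i^\top G_B^{-1}D_l/m .
$$

The resolvent identity gives $(I+A)y=y'$.

The diagonal of $A$ is nonnegative. For $i\ne l$, condition on $G_B$ and $D_l$. Since $\|D_l\|\le2K\sqrt p$, sub-Gaussianity gives $|A_{il}|\le Cm^{-1/2}\log n$ w.o.p. The off-diagonal part of $A$ therefore has norm at most $1/2$ on $\ell_\nu(B)$, and so $\|y\|_\nu\le2\|y'\|_\nu$.

The vector $G_B^{-1}x$ is independent of the block. Apply (S1) to $y'$ and sum over the blocks. ∎

### S1.3 Bounded estimation of polynomials in the Lasso error

Call a random multilinear form $\mathcal T$ on $\mathbb R^p$ *tame* if it has the following property. Whenever all slots but one are filled with nonrandom vectors, the resulting linear functional has norm at most $C$ times the product of their norms, w.o.p. By conditioning, the same bound holds for random vectors independent of $\mathcal T$.

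Write $2\tanh(y/2)=y+\sum_{\ell\ge3}\kappa_\ell y^\ell$ near zero. For a pair fold, define

$$
\Gamma_\ell[x_1,\dots,x_\ell]=\frac{\kappa_\ell}mG^{-1}\sum_iD_i\prod_{u=1}^\ell x_u^\top D_i .
$$

We repeatedly use the Cauchy–Schwarz bound

$$
\Big\|m^{-1}\sum_iD_iy_i\Big\|\le\|G\|^{1/2}\Big(m^{-1}\sum_iy_i^2\Big)^{1/2}. \tag{S2}
$$

Let $\bar d$ be the mean of $d$ given the $D_i$. Equations (1), (S1) and (S2) give, w.o.p.,

$$
\|\bar d\|\le Cr,\qquad\Big\|\bar d-\delta-\sum_{\ell=3}^q\Gamma_\ell[\delta,\dots,\delta]\Big\|\le Cr^{q+1}. \tag{S3}
$$

**Lemma S3 (Composition).** *The form $x_0^\top\Gamma_\ell[x_1,\dots,x_\ell]$ is tame. If $\mathcal T$ is tame and independent of the fold, inserting $\Gamma_\ell$ into one slot of $\mathcal T$ gives a tame form.*

*Proof.* If $x_0$ is the free slot, use (S2), Hölder's inequality and (S1). If another slot is free, the same argument applies, with Lemma S2 controlling the factor $x_0^\top G^{-1}D_i$.

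For the composition, suppose first that the free slot belongs to $\mathcal T$. The output of $\Gamma_\ell$ is then a vector of controlled norm that is independent of $\mathcal T$. If the free slot belongs to $\Gamma_\ell$, filling the other slots of $\mathcal T$ produces a vector $x_0$ of controlled norm that is independent of the fold. In both cases the claim follows by conditioning. ∎

Evaluating Taylor forms at independent estimates is a standard way to remove bias [29, 30]. The resulting statistics have tails that are too heavy for (3). The next lemma supplies a bounded substitute.

**Lemma S4 (Bounded estimation).** *Let $\mathcal T$ be an observable tame form of degree $\ell\ge2$. Using a number of unused pair folds that depends only on $k$ and $\gamma$, one can construct a real statistic $\hat{\mathcal T}$ such that $|\hat{\mathcal T}|\le C\sqrt\eta$ always, and*

$$
E_\varsigma\hat{\mathcal T}=\sqrt m\,\mathcal T[\delta,\dots,\delta]+O(n^{-a})\quad\text{w.o.p.}
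$$

*Here $E_\varsigma$ averages over the signs of those folds, given their $D_i$ and all other folds.*

*Proof.* If $\ell>q$, take $\hat{\mathcal T}=0$, since $\sqrt n\,r^\ell\le n^{-a}$. We proceed by downward induction on $\ell$.

*Step 1: Construction.* Take $\ell$ unused folds, with estimates $d_1,\dots,d_\ell$. Put $h=\mathcal T[\,\cdot\,,d_2,\dots,d_\ell]$. In the first of these folds, define $w_i=2m^{-1/2}h^\top G^{-1}D_i$, so that

$$
\sum_iw_i\varsigma_i=\sqrt m\,h^\top d_1 .
$$

Tameness and Lemma S1(c) give $\|w\|\le C\eta\le\sqrt\eta$ w.o.p. If $\|w\|>\sqrt\eta$, reset $w$ to zero.

Choose real numbers $c_0,\dots,c_q$ with $\sum_uc_uP(u)=P'(0)$ for all polynomials $P$ of degree at most $q$. Define

$$
B=\sqrt\eta\;\mathrm{Im}\sum_{u=0}^qc_u\prod_{i=1}^m\big(1+\mathrm iu\,w_i\varsigma_i/\sqrt\eta\big).
$$

Each product has modulus at most $e^{u^2/2}$. Hence $|B|\le C\sqrt\eta$.

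*Step 2: Averaging over the first fold.* This replaces the products by $P(\mathrm iu)$, where

$$
P(z)=\prod_i(1+zy_i),\qquad y_i=w_i\tanh(\delta^\top D_i/2)/\sqrt\eta .
$$

We have $\|y\|\le K\|\delta\|_1\le Kn^{-\omega}$. Unless $w$ was reset,

$$
\sqrt\eta\sum_iy_i=\sqrt m\,h'^\top d_2,\qquad h'=\mathcal T[\bar d_1,\,\cdot\,,d_3,\dots,d_\ell].
$$

The vector $h'$ is independent of the second fold, and $\|h'\|\le Cr$ w.o.p. Hoeffding's inequality and (S3) therefore give, w.o.p.,

$$
\sqrt m\,|h'^\top d_2|\le C(\sqrt n\,r^2+r\log n)=O(n^{-\omega}).
$$

Thus $|\sum y_i|+\|y\|\le\upsilon$ w.o.p., for a nonrandom $\upsilon=O(n^{-\omega})$.

For complex $z$,

$$
|P(z)|\le\exp\Big(|z|\,\Big|\sum_iy_i\Big|+|z|^2\|y\|^2/2\Big).
$$

By Cauchy's estimate on $|z|=1/\upsilon$, the coefficient of $z^\nu$ in $P$ has modulus at most $e^{3/2}\upsilon^\nu$. Hence $\sum_uc_uP(\mathrm iu)=\mathrm i\sum y_i+O(\upsilon^{q+1})$. The average of $B$ over the signs of the first fold is therefore

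$$
\sqrt m\,\mathcal T[\bar d_1,d_2,\dots,d_\ell]+O(n^{-a})\quad\text{w.o.p.} \tag{S4}
$$

*Step 3: Averaging over the other folds.* W.o.p., all entries of $\mathcal T$ are bounded by $C$ and all Gram matrices obey Lemma S1(c). By (S2), the leading term of (S4) is then bounded by a fixed power of $n$ for every choice of signs. The statistic $B$ is always bounded.

By Markov's inequality, the $E_\varsigma$-probability that (S4) fails is w.o.p. below any prescribed power of $n$. We may therefore average (S4). Independence and multilinearity give

$$
E_\varsigma B=\sqrt m\,\mathcal T[\bar d_1,\dots,\bar d_\ell]+O(n^{-a})\quad\text{w.o.p.}
$$

*Step 4: Raising the degree.* Insert (S3) into each slot. The remainders contribute $O(\sqrt n\,r^{q+1})$ by tameness. Thus, w.o.p.,

$$
E_\varsigma B=\sqrt m\,\mathcal T[\delta,\dots,\delta]+\sum_{\mathcal T'}\sqrt m\,\mathcal T'[\delta,\dots,\delta]+O(n^{-a}).
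$$

The sum has at most $q^\ell$ terms. Each $\mathcal T'$ arises by inserting maps $\Gamma$ from distinct folds into $\mathcal T$. It is observable, does not involve the signs of these folds, has degree greater than $\ell$, and is tame by Lemma S3.

Apply the induction hypothesis to each $\mathcal T'$, using further unused folds. Then $\hat{\mathcal T}=B-\sum\hat{\mathcal T}'$ has the required properties. ∎

### S1.4 Estimation of the correction factor

**Lemma S5.** *There is an observable polynomial $\hat\Psi$ in $\mathrm it$, of degree at most $q^2$, with constant term one and all other coefficients real and bounded by $C\sqrt\eta$, such that*

$$
\sup_{|t|\le1/\varepsilon}|E_\varsigma\hat\Psi(t)-\Psi(t)|=O(n^{-a})\quad\text{w.o.p.}
$$

*Here $E_\varsigma$ averages over the signs outside fold 0.*

*Proof.* Define the observable functions

$$
\pi_1(x)=x_j/\mathrm{se}-\sum_i\mu_i(x),\qquad\pi_l(x)=\frac{(-1)^l}l\sum_i\mu_i(x)^l\quad(l\ge2).
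$$

We have $\mu_i(0)=0$ and, when $G$ is invertible,

$$
\sum_i\nabla\mu_i(0)=\{H(b)\hat\theta+v\}/\mathrm{se}=e_j/\mathrm{se}.
$$

Every $\pi_l$ therefore vanishes at zero together with its gradient.

*Step 1: Derivative bounds.* Fix $l\le q$, $2\le\ell\le q+1$, and nonrandom $x_2,\dots,x_\ell$. We claim that w.o.p., simultaneously for all $x_1$ and all $x$ on the segment $[0,\delta]$,

$$
|\nabla^\ell\pi_l(x)[x_1,\dots,x_\ell]|\le C\sqrt n\prod_{u=1}^\ell\|x_u\|. \tag{S5}
$$

In the main fold, the derivatives of $\hat\theta^\top\bar X(t,b+x)$ are joint cumulants of $\hat\theta^\top X$ and the variables $x_u^\top X$ under the risk-set weights. These weights are at most $C/n_1$. Expand each cumulant into moments and apply Hölder's inequality, with exponent two on $x_1^\top X$ if it occurs. Lemma S1(a) controls that factor uniformly in $x_1$, and (S1) controls the others.

Hence each directional derivative of $\mu_i$ is at most $Cn^{-1/2}$ times the norms of the directions involved. In particular, $|\mu_i(x)|\le Cn^{-1/2}r$. By the product rule, the main fold contributes at most $Cn^{1-l/2}\prod\|x_u\|$.

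In fold 0, all derivatives of $\tanh^l$ are bounded. Its contribution is therefore at most

$$
Cn^{-l/2}\sum_i|v^\top G^{-1}D_i|^l\prod_{u=1}^\ell|x_u^\top D_i| .
$$

The vector $v$ is independent of fold 0. Hölder's inequality, again with exponent two on the first direction, together with Lemma S2 and (S1), gives the same bound. This proves (S5).

*Step 2: Truncation.* By (S1) and Lemma S2 with a large exponent,

$$
\max_i|\hat\theta^\top X_i|+\max_i|v^\top G^{-1}D_i|\le Cn^{\omega/2}\quad\text{w.o.p.}, \tag{S6}
$$

where the maxima run over the main fold and fold 0. Since $|\delta^\top D_i|\le2Kn^{-\omega}$, this and Step 1 give $\max_i|\mu_i(\delta)|\le n^{-1/2}$.

Expanding the logarithms yields, for $|t|\le1/\varepsilon$,

$$
\Psi(t)=\exp\{\Pi(t)+O(n^{-a})\},\qquad\Pi(t)=\sum_{l=1}^q(\mathrm it)^l\pi_l(\delta).
$$

By (S5), $|\Pi(t)|\le C\sqrt n\,r^2=Cn^{-2\omega}$. Therefore

$$
\Psi(t)=\sum_{u=0}^q\Pi(t)^u/u!+O(n^{-a}).
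$$

*Step 3: Estimation.* By (S5), the forms $\nabla^\ell\pi_l(0)/(\ell!\sqrt m)$, $2\le\ell\le q$, are tame. The remaining Taylor error in $\pi_l(\delta)$ is $O(\sqrt n\,r^{q+1})$. Lemma S4 thus gives estimates $\hat\pi_l$, bounded by $C\sqrt\eta$, with $E_\varsigma\hat\pi_l=\pi_l(\delta)+O(n^{-a})$ w.o.p.

Form $q$ copies $\hat\Pi_1,\dots,\hat\Pi_q$ of $\sum_{l\le q}(\mathrm it)^l\hat\pi_l$ on disjoint sets of folds, and set

$$
\hat\Psi=1+\sum_{u=1}^q\hat\Pi_1\cdots\hat\Pi_u/u! .
$$

The copies are independent under $E_\varsigma$, which proves the lemma. The total number of folds used defines $Q$. ∎

### S1.5 Proof of Theorem 1

*Step 1: The function $f$ is a density.* Let $\bar\zeta_i$ be the largest possible value of $|\zeta_i|$ under the conditioning of Section 3.1. By (S6), $\max_i\bar\zeta_i\le n^{-1/4}$ w.o.p. With $\hat\Sigma$ computed on the main fold,

$$
\sum_i\zeta_i^2=\frac{\hat\theta^\top\hat\Sigma(b)\hat\theta+4(n_1/m)\,v^\top G^{-1}v}{\hat\theta_j}.
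$$

By Lemma S1, this is within $C\eta$ of one w.o.p.

The function $\log\{e^{-t^2/2}/\chi(t)\}$ and its first derivative vanish at zero. Its second derivative is

$$
\sum_i\frac{\zeta_i^2}{(1+\mathrm it\zeta_i)^2}-1,
$$

which is bounded by $C\eta$ on $|t|\le1/\varepsilon$. Put $\varrho(t)=e^{-t^2/2}\hat\Psi(t)/\chi(t)$. By Lemma S5, $\varrho-1$ and its first two derivatives are bounded there by $C\sqrt\eta$.

The function $\hat g(\varepsilon t)\{\varrho(t)-1\}$ is continuous, compactly supported and piecewise twice continuously differentiable. Two integrations by parts give

$$
|f(y)-g_\varepsilon(y)|\le\frac{C\sqrt\eta}{1+y^2}\le g_\varepsilon(y)
$$

for small $\eta$. Since $\varrho(-t)=\overline{\varrho(t)}$ and $\varrho(0)=1$, the function $f$ is real and integrates to one. Thus $R$ is drawn from $f$ w.o.p.

*Step 2: Optional stopping.* Stop the product in (2) just before the first $i$ with $\sum_{u<i}\zeta_u^2+\bar\zeta_i^2>3$. This rule is predictable. The stopped product has mean one and modulus at most $e^{3t^2/2}$.

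The event $\mathcal E$ that no stopping occurs holds w.o.p. Therefore, uniformly for $|t|\le1/\varepsilon$,

$$
E\big[1_{\mathcal E}\,e^{\mathrm itW}\Psi(t)/\chi(t)\big]=1+O(n^{-a}). \tag{S7}
$$

*Step 3: The characteristic function.* On $\mathcal E$, the functions $1/\chi$, $\Psi$ and $\hat\Psi$ are bounded for $|t|\le1/\varepsilon$. The objects $\mathcal E$, $W$ and $\chi$ involve only the main fold and fold 0. Step 1, Lemma S5 and (S7) give

$$
\begin{aligned}
Ee^{\mathrm it(W+R)}&=\hat g(\varepsilon t)e^{-t^2/2}\,E\big[1_{\mathcal E}\,e^{\mathrm itW}\hat\Psi(t)/\chi(t)\big]+O(n^{-a})\\
&=\hat g(\varepsilon t)e^{-t^2/2}+O(n^{-a}).
\end{aligned}
$$

For $|t|\ge1/\varepsilon$, the characteristic functions of $W+R$ and $Z+\varepsilon V$ both vanish, whichever density is used for $R$.

*Step 4: Conclusion.* By Fourier inversion, the two densities differ uniformly by $O(n^{-a})$. For $L\ge1$, their total variation distance is at most

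$$
O(Ln^{-a})+P(|Z+\varepsilon V|>L)=O(Ln^{-a}+L^{-1}).
$$

Taking $L=n^{a/2}$ gives $O(n^{-k-1})$. All bounds are uniform over the pilot outcomes on which we conditioned, and these occur w.o.p. ∎

### S1.6 Proof of Theorem 2

In the main fold, $\zeta_i-\mu_i(\delta)=\hat\theta^\top\psi_{(i)}(\beta^0)/(n_1\mathrm{se})$. Consequently,

$$
\tilde\beta_j-\beta_j^0=\hat\theta^\top U(\beta^0)+v^\top(d_0-\bar d_0)-\mathrm{se}\,\pi_1(\delta).
$$

Multiply by $\sqrt n$. The last term is then $O(n^{-2\omega})$ w.o.p. The middle term is conditionally centered, with conditional variance at most $C\eta^2$ w.o.p.

The difference $\hat\theta^\top U(\beta^0)-n_1^{-1}\sum_{\rm main}\varphi_i$ equals

$$
\frac1{n_1}\sum_{\rm main}\int\Big[(\hat\theta-\theta)^\top\{X_i-\bar x(t)\}+\hat\theta^\top\{\bar x(t)-\bar X(t,\beta^0)\}\Big]dM_i(t).
$$

After multiplication by $\sqrt n$, its predictable variation is at most $C\eta^2$ w.o.p., by Lemma S1(a). For small $\eta$ and large $n$, the inequalities of Chebyshev and Lenglart therefore give

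$$
P\Big(\sqrt n\,\Big|\tilde\beta_j-\beta_j^0-n_1^{-1}\sum_{\rm main}\varphi_i\Big|>\varepsilon\Big)\le\varepsilon .
$$

Replacing the main-fold average by the full average adds, on this scale, a centered error of variance $\sigma^2(n/n_1-1)\le4K\varepsilon$.

The conditional density of $R$ never exceeds $2g_\varepsilon$. Hence $P(|R|>\sqrt\varepsilon)$ is at most an absolute constant times $\sqrt\varepsilon$. Finally, $n\,\mathrm{se}^2=(n/n_1)\hat\theta_j$ and $|\hat\theta_j-\sigma^2|\le C\eta$, so $|\sqrt n\,\mathrm{se}-\sigma|\le C_0\varepsilon$ for small $\eta$. Combining these bounds proves the theorem. ∎

## S2 Lower bound and dimension threshold

### S2.1 Proof of Theorem 3

Weak confounders at random positions also drive the length bounds in [20, 21]. Here we use a signed mixture of such alternatives. Efficiency then makes the contribution of the unknown positions negligible, even when $p\asymp n$.

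Take $j=1$ and write $A=X^{(1)}$. Let $\nu=1$ for an upper bound and $\nu=2$ for a two-sided interval. Expectations $E_0$ and norms $\|\cdot\|_2$ refer to $P_0$.

*Step 1: Alternatives.* Fix $\kappa>0$ and put $\rho=(\kappa/n)^{1/2}$. For $S\subset\{2,\dots,p\}$ with $|S|=\nu$ and for $\vartheta\in[-1,1]^S$, define the one-subject likelihood ratio

$$
L_{S,\vartheta}=\prod_{l\in S}(1+\vartheta_l\rho AX^{(l)})\;\cdot\;\mathcal R\Big(\rho\sum_{l\in S}X^{(l)}\Big),\qquad\mathcal R(y)=\exp\{\Delta y-\tilde T(e^y-1)\}.
$$

The first factor changes the covariate law. The second gives the hazard $\exp(\rho\sum_SX^{(l)})$. In particular, $\beta_1^0=0$.

Coordinates outside $\{1\}\cup S$ remain independent of everything else. The information matrix is thus diagonal apart from one block of size $\nu+1$, and it tends to $\iota I$, where $\iota=1-e^{-1}$. The covariate density tends uniformly to one, and $P(\tilde T\ge1)\to e^{-1}$. For large $n$, these laws belong to the subclass in the theorem.

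Define

$$
F_S=\sum_{\vartheta\in\{-1,1\}^S}\Big(\prod_{l\in S}\vartheta_l\Big)\prod_{i=1}^nL_{S,\vartheta,i},
$$

and let $F$ be the average of $F_S$ over $S$. Put $\phi=1(0\in\mathrm{CI})$. The signed coefficients sum to zero, so

$$
|E_0F\phi|\le2^\nu\,\mathrm{err}(\mathrm{CI}). \tag{S8}
$$

*Step 2: Integrating out all nuisance covariates.* Let $\mathcal O$ be generated by all $(A_i,\tilde T_i,\Delta_i)$. Put $M=\Delta-\tilde T$ and $Z_n=(n\iota)^{-1/2}\sum_iA_iM_i$. Here $E_0M^2=\iota$, so $Z_n$ is asymptotically standard normal.

For $\bar L=E_0(L_{S,\vartheta}\mid\mathcal O)$, Taylor expansion gives, uniformly,

$$
\bar L=1+O(\rho^2),\qquad\partial_l\bar L=\rho^2AM+O(\rho^4),\qquad\partial_l\partial_{l'}\bar L=O(\rho^4),
$$

where $\partial_l=\partial/\partial\vartheta_l$. The derivatives have mean zero, because $E_0\bar L=1$ for all $\vartheta$.

The product $\prod_i\bar L_i$ is bounded and tends to one in $L^2$. Moreover,

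$$
\sqrt n\sum_i\partial_l\log\bar L_i=\kappa\sqrt\iota\,Z_n+o(1),\qquad n\sum_i\partial_l\partial_{l'}\log\bar L_i\to-\kappa^2\iota\quad\text{in }L^2 .
$$

The signed sum defining $F_S$ is the integral of the mixed derivative over $[-1,1]^S$. Since $Z_n$ has bounded moments of all orders, we obtain

$$
n^{\nu/2}E_0(F_S\mid\mathcal O)=(2\kappa\sqrt\iota)^\nu h_\nu(Z_n)+o_{L^2}(1), \tag{S9}
$$

where $h_1(z)=z$ and $h_2(z)=z^2-1$. The left side does not depend on $S$.

*Step 3: The norm of the mixture.* For $J\subset S$, let $F_{S,J}$ be the conditional expectation of $F_S$ given $\mathcal O$ and the covariate columns in $J$. We claim that

$$
\|F_{S,J}\|_2^2=O(n^{-(\nu-|J|)}). \tag{S10}
$$

For $J=\varnothing$ this follows from (S9). For $J=S$ it follows from $\|L_{S,\vartheta}\|_2^2=1+O(1/n)$.

The remaining case is $S=\{l,l'\}$ and $J=\{l\}$. Let $L'$ be the one-subject likelihood ratio with $X^{(l')}$ integrated out, and let $\dot L'=\partial_{l'}L'$. Then $L'=1+O(\rho)$, $\dot L'=O(\rho^2)$ and $E_0\dot L'=0$. Hence $E_0\dot L'L'=O(\rho^3)$, and

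$$
\Big\|\partial_{l'}\prod_iL_i'\Big\|_2^2=O\big(n\|\dot L'\|_2^2+n^2(E_0\dot L'L')^2\big)=O(n\rho^4+n^2\rho^6)=O(1/n).
$$

Integrating over $\vartheta_{l'}$ and summing over $\vartheta_l=\pm1$ proves (S10).

Given $\mathcal O$ and the columns in $S\cap S'$, the variables $F_S$ and $F_{S'}$ are independent. A fraction $O(p^{-u})$ of all pairs $(S,S')$ has an overlap of size $u$. Since $\liminf p/n>0$,

$$
\|F\|_2^2=O\Big(\sum_{u=0}^\nu p^{-u}n^{-(\nu-u)}\Big)=O(n^{-\nu}). \tag{S11}
$$

*Step 4: Use of efficiency.* Under $P_0$ we have $\sqrt n\,\beta_1^{\rm lin}/\sigma=Z_n$. Efficiency at $P_0$ implies $\|\phi-\phi_0(Z_n)\|_2\to0$, where

$$
\phi_0(z)=1(z\ge-z_{1-\alpha})\ \text{ if }\nu=1,\qquad\phi_0(z)=1(|z|\le z_{1-\alpha/2})\ \text{ if }\nu=2 .
$$

By (S11), replacing $\phi$ with $\phi_0(Z_n)$ changes $E_0F\phi$ by $o(n^{-\nu/2})$. Since $Z_n$ is $\mathcal O$-measurable, (S8) and (S9) give

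$$
\liminf_nn^{\nu/2}\,\mathrm{err}(\mathrm{CI})\ge(\kappa\sqrt\iota)^\nu\,|E\,h_\nu(Z)\phi_0(Z)| .
$$

The last factor equals $\Phi'(z_{1-\alpha})$ for $\nu=1$ and $2z_{1-\alpha/2}\Phi'(z_{1-\alpha/2})$ for $\nu=2$. Both values are positive, and $\kappa$ is arbitrary. ∎

### S2.2 Proof of Corollary 1

Suppose that $p=o(n)$. For $k\ge5$, take $\varepsilon=1/k$, and let $c(k)$ and $n_0(k)$ be the constants of Theorems 1 and 2. Let $k_n$ be the largest $k\le n$ with $n\ge n_0(k)$ and $p\le c(k)n$. Then $k_n\to\infty$.

By Theorem 1, the corresponding intervals (4) have coverage error at most $n^{-k_n}$. They are efficient by Theorem 2, because $z_{u,\varepsilon}\to z_u$ as $\varepsilon\to0$. Thus statement 1 implies statement 4, which implies statements 2 and 3.

If statement 1 fails, then $p/n$ is bounded away from zero along a subsequence. The proof of Theorem 3 applies along that subsequence and excludes statements 2 and 3. ∎
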